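\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}

\begin{document}

\title{A Short Proof of Straggler Resilience for Minimum-Weight
Distributed Matrix-Vector Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded matrix computations tolerate slow workers by combining
submatrices, and sparse inputs stay sparse only if each combination is
short. Das, Ramamoorthy, Love and Brinton gave a matrix-vector
multiplication scheme in which every worker combines the least possible
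number of the $k$ submatrices, yet any $k$ of the $n$ workers suffice for
decoding. We give a short, self-contained proof of this guarantee. As in
their work, the coefficients are drawn independently from a continuous
distribution, so the guarantee holds with probability one. First, we count
the workers that use a given set of submatrices, by reducing to a single
submatrix. Next, we impose the workers' equations one at a time and track
the dimension of the solution space. Neither Hall's marriage theorem nor
the Schwartz--Zippel lemma is used, and the original assumption
$n\le 2k$ is not needed.
\end{abstract}

\section{Introduction}
Large matrix computations are routinely divided among many worker nodes,
and a few slow or failed nodes, called stragglers, can then delay the whole
job. Coding offers a remedy \cite{lee,yu}. If a matrix is split into $k$
submatrices and each of $n$ nodes receives a suitable linear combination of
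them, then any $s=n-k$ nodes can be ignored. For a sparse matrix, however,
long combinations are costly, since they fill in the zero entries.

Several schemes therefore limit the number of submatrices in each
combination, known as the weight. The scheme in \cite{lowweight} has weight
$\min(s+1,k)$. Das, Ramamoorthy, Love and Brinton \cite{source} showed that
the weight must be at least $\lceil k(s+1)/n\rceil$. Their main theorem
\cite[Theorem~1]{source} states that, for $k\ge s$, an explicit assignment
of exactly this weight, with random coefficients, tolerates any $s$
stragglers. The only proof we know is the one in \cite{source}, which
reappears with one further case in the extended version \cite{extended}.
It bounds the number of submatrices used by a set of nodes, through two
auxiliary estimates and a case analysis, and then applies Hall's marriage
theorem and the Schwartz--Zippel lemma.

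A closely related problem is to find sparse and balanced generator matrices
for MDS codes \cite{dau,balancedrs,songcai}. Those works construct their
own zero patterns and do not treat the assignment in \cite{source}. From
them we take the idea of counting in the opposite direction: every $m\ge1$
submatrices should together appear in at least $s+m$ nodes. This condition
is given by Dau, Song, Dong and Yuen \cite[Lemmas~4 and~5]{dau}, who
connect it to the MDS property through Hall's theorem; see also
\cite{constraints}. The underlying link between zero patterns and generic
rank is classical \cite{edmonds}.

In this paper, we observe that for the assignment in \cite{source} the
condition follows at once from its case $m=1$. After setting up the problem
(Sec.~\ref{sec:form}) and recalling the bound on the weight
(Sec.~\ref{sec:weight}), we use this observation to prove the theorem for
all $n\ge k$ (Sec.~\ref{sec:main}). The last step is a standard genericity
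argument, which we give in full and do not claim as new. The same proof
gives the decoding guarantee for the private scheme of \cite{source}, with
real random coefficients (Sec.~\ref{sec:private}).

\section{Problem Formulation}
\label{sec:form}
A central node wants $\bfA^T\bfx$, where $\bfA$ is a real matrix and $\bfx$
is a real vector. Each of the worker nodes $W_0,\dots,W_{n-1}$ can store
$\bfx$ and a $1/k$ fraction of $\bfA$, where $1\le k\le n$. We put $s=n-k$
and split $\bfA$ into block-columns $\bfA_0,\dots,\bfA_{k-1}$ of equal
size. Block indices are read in $\mathbb{Z}_k=\{0,\dots,k-1\}$, that is,
modulo $k$.

Node $W_i$ has an index set $T_i\subseteq\mathbb{Z}_k$. It receives
$\tilde\bfA_i=\sum_{q\in T_i}r_{i,q}\bfA_q$ and returns
$\tilde\bfA_i^T\bfx$. Thus each coordinate of its result is the value of
the linear form
\[
f_i(\bfy)=\sum_{q\in T_i}r_{i,q}\,y_q,\qquad \bfy\in\mathbb{R}^k,
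\]
where $y_q$ is the same coordinate of $\bfA_q^T\bfx$. A set of nodes
therefore determines $\bfA^T\bfx$ for all inputs exactly when its equations
$f_i(\bfy)=0$ have no nonzero common solution.

\begin{definition}
A scheme has \emph{weight} $\omega$ if $|T_i|=\omega$ for every $i$. Node
$W_i$ \emph{contains} the index $q$ if $q\in T_i$, and it \emph{meets} a
set $J\subseteq\mathbb{Z}_k$ if $T_i\cap J\ne\emptyset$. The
\emph{support} of $\bfy$ is $\{q:y_q\neq0\}$.
\end{definition}

Our $k$ and $\omega$ are written $k_A$ and $\omega_A$ in \cite{source}.

\section{Minimum Weight of Coding}
\label{sec:weight}
The following bound explains the choice of weight. It is not used in the
proof of the theorem.

\begin{proposition}[{\cite[Proposition~1]{source}}]
A scheme of weight $\omega$ that tolerates any $s$ stragglers has
$n\omega\ge k(s+1)$.
\end{proposition}

\begin{proof}
Each of the $k$ indices must be contained in at least $s+1$ nodes, or else
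all nodes containing it could straggle. The $n$ nodes contain $n\omega$
indices in total.
\end{proof}

\section{Proposed Proof}
\label{sec:proof}
We first describe the scheme of \cite[Algorithm~1]{source}. Its weight is
\begin{equation}
\label{eq:weight}
\omega=\lceil k(s+1)/n\rceil ,
\end{equation}
so $1\le\omega\le k$, because $s+1\le n$. Its index sets are, modulo $k$,
\begin{equation}
\label{eq:sets}
T_i=\begin{cases}
\{i,\,i+1,\dots,i+\omega-1\}, & 0\le i<k,\\
\{i\omega,\,i\omega+1,\dots,i\omega+\omega-1\}, & k\le i<n.
\end{cases}
\end{equation}
The coefficients $r_{i,q}$, $q\in T_i$, are independent real random
variables with continuous distributions. In particular, each takes any
given value with probability zero.

\subsection{Straggler Resilience Guarantee}
\label{sec:main}
All that we need to know about the index sets is in the next lemma.

\begin{lemma}
\label{lem:count}
Under \eqref{eq:weight} and \eqref{eq:sets}, every nonempty
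$J\subseteq\mathbb{Z}_k$ is met by at least $s+|J|$ nodes.
\end{lemma}

\begin{proof}
Each index is contained in $\omega$ of the first $k$ nodes. The sets of the
other $s$ nodes, laid end to end, run through $s\omega$ consecutive
integers modulo $k$. So the number of nodes containing any given index is
at least
\begin{equation}
\label{eq:single}
\omega+\lfloor s\omega/k\rfloor=\lfloor n\omega/k\rfloor\ge s+1 .
\end{equation}

If all $n=s+k$ nodes meet $J$, we are done. Otherwise, start at a set $T_i$
disjoint from $J$ and move forward around $\mathbb{Z}_k$ to the first index
$q\in J$. None of the $\omega$ indices just before $q$ lies in $J$. Hence,
for each $p\in J\setminus\{q\}$, the set $T_p=\{p,\dots,p+\omega-1\}$
contains $p$ but not $q$. These $|J|-1$ nodes $W_p$, together with $s+1$
nodes containing $q$, are $s+|J|$ distinct nodes meeting $J$.
\end{proof}

\begin{example}
Let $n=12$ and $k=9$, so $s=\omega=3$, and take $J=\{3,4,5\}$. The set
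$T_0=\{0,1,2\}$ is disjoint from $J$ and leads to $q=3$. This index is
contained in $W_1,W_2,W_3$ and $W_{10}$. The other two indices of $J$ add
$W_4$ and $W_5$, which gives $6=s+|J|$ nodes.
\end{example}

We can now prove the main theorem of \cite{source}, without its assumption
$k\ge s$.

\begin{theorem}
\label{thm:main}
Let $1\le k\le n$, and assign the jobs by \eqref{eq:weight} and
\eqref{eq:sets} with independent, continuously distributed real
coefficients. With probability one, $\bfA^T\bfx$ can be recovered from
every set of $k$ nodes, for all $\bfA$ and $\bfx$. That is, the scheme
tolerates any $s=n-k$ stragglers.
\end{theorem}

\begin{proof}
Fix $k$ nodes and a nonempty $J\subseteq\mathbb{Z}_k$. There are finitely
many such choices, so it suffices to show that, almost surely, the
equations $f_i(\bfy)=0$ of these nodes have no common solution with support
$J$.

Only $s$ nodes were left out, so by Lemma~\ref{lem:count} we can pick $|J|$
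of the fixed nodes that meet $J$. Start with the $|J|$-dimensional space of
vectors that vanish outside $J$. Impose the equations of the picked nodes
one at a time, drawing each node's coefficients when its turn comes.

Suppose that, just before the turn of $W_i$, the current space contains a
vector $\bfy$ with support $J$, and fix one. Then $f_i(\bfy)$ has a term
$r_{i,q}y_q$ with $y_q\ne0$. Given the other coefficients, only one value
of $r_{i,q}$ makes $f_i(\bfy)$ zero. So almost surely this step removes
$\bfy$ and lowers the dimension.

Hence, outside an event of probability zero, if a vector with support $J$
survived all $|J|$ steps, then every step would have lowered the dimension.
The final space would then be $\{\mathbf 0\}$, which contains no such
vector.
\end{proof}

\begin{remark}
The proof in \cite{source,extended} has five parts:
\begin{enumerate}
\item a bound on the number of indices covered by any subset of the first
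$k$ nodes, taken from \cite{partial};
\item a claim that any $\omega$ of the last $s$ nodes cover all indices,
argued separately for $k=s$ and $k>s$;
\item a case analysis on how many nodes are chosen from each group;
\item Hall's theorem, to obtain a perfect matching;
\item a specialization to a permutation matrix, followed by the
Schwartz--Zippel lemma.
\end{enumerate}
We keep only the count $\lfloor s\omega/k\rfloor$, which is the first step
of part~2. The choice of $q$ in Lemma~\ref{lem:count} replaces the rest of
parts 1--3, and the dimension count replaces parts 4 and~5. These savings
are independent. Lemma~\ref{lem:count} gives Hall's condition, on the side
of the submatrices, for any $k$ nodes, so one could also finish with parts
4 and~5.
\end{remark}

\begin{remark}
For $k>s$ and $m_1\ge\omega$ chosen nodes, the argument for part~2 in the
appendix of \cite{source} ends with $s-m_1<s-\lfloor s\omega/k\rfloor$,
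whereas its conclusion needs $s-m_1<\lfloor s\omega/k\rfloor$. The latter
inequality follows from \eqref{eq:single}, so the claim itself is correct.
\end{remark}

\subsection{Private Matrix-Vector Multiplication}
\label{sec:private}
To limit what a node learns about $\bfA$, \cite[Algorithm~2]{source} sends
$\tilde\bfA_i+r_i\bfS$ to $W_i$, where $\bfS$ is a random masking matrix.
Over the reals, our argument also gives the decoding guarantee
\cite[Corollary~2]{source} for this variant. We make no claim here about
the amount of leakage.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $n>k$ and let $W_i$ receive
$\tilde\bfA_i+r_i\bfS$, where $\bfS$ is real. Suppose that the $r_i$ are
real, continuously distributed, and independent of each other and of the
$r_{i,q}$. With probability one, $\bfA^T\bfx$ can be recovered from every
set of $k+1$ nodes.
\end{corollary}

\begin{proof}
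Treat $\bfS$ as one more submatrix, whose index is contained in every node.
Fix $k+1$ nodes and a nonempty set $J$ of indices. If $J$ includes the new
index, then all $k+1\ge|J|$ of these nodes meet $J$. If it does not, then
at least $|J|$ of them meet $J$, by Lemma~\ref{lem:count}. The dimension
count in the proof of Theorem~\ref{thm:main} needs nothing else, so it
applies unchanged.
\end{proof}

\section{Conclusion}
The lower bound on the weight comes from requiring each submatrix to appear
in $s+1$ nodes. We have shown that, for the assignment of \cite{source}
with independent continuous coefficients, the same requirement leads
directly to resilience against $s$ stragglers. The reason is that the index
sets are cyclic intervals of equal length, one of which starts at every
index. It would be interesting to know whether a similar reduction shortens
the analysis of the matrix-matrix scheme in \cite{extended}.

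\end{document}
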